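# A SHARP THRESHOLD FOR COUNTING THE CHANGE POINTS OF A MONOTONE NORMAL MEAN

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the mean of $N$ independent normal observations is a decreasing step function with at most $Q$ jumps. It is shown that, to first order, the standardized jump size needed for uniformly consistent estimation of the number of jumps is
$$\sqrt{2\log(Q\log N)}+\sqrt{2\log Q}.$$
The procedure attaining it applies local likelihood to the values of the isotonic regression, and does not use $Q$. The variances may be bounded by a known constant, or equal and unknown if $Q=o(N)$. They may also be unequal and unknown if the segments have a known minimal length much larger than $\log N$; the jumps are then standardized by the largest variance. When $Q=o(N)$ exceeds every power of $\log N$, monotone least squares misses the threshold, whatever deterministic penalty is put on the number of jumps.

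## §1. Introduction

In many change point problems the direction of the changes is known beforehand. A machine wears but does not recover, and a response moves one way as the dose is raised.

Krishnaiah, Miao and Zhao (1990) introduced their local likelihood method for five normal models. In their Cases 4 and 5 the successive means decrease. They use this restriction to make the local test one-sided, but the critical value is as large as without it: of larger order than $\log N$ in Case 4, and at least $\log^2N$ in Case 5. We ask what the restriction is worth. How small may the jumps be if their number is still to be found?

For unrestricted means much is known. Measure a jump by its energy, defined in (2.2) below. Verzelen, Fromont, Lerasle and Reynaud-Bouret (2023) proved that the threshold is $\sqrt{2\log\log N}$ when there is at most one change. With two changes allowed, it is already at least $\sqrt{2\log N}$ to first order (see Arias-Castro, Donoho and Huo (2005)). Sufficient conditions for several changes were given by Frick, Munk and Sieling (2014), Wang, Yu and Rinaldo (2020) and Verzelen et al. (2023), and best constants are studied by Davis and Walther (2026). The conditions of Verzelen et al. are of order $\sqrt{\log(N/n)}$, where $n$ is the shorter adjacent segment length. This is small for very long segments, but is of order $\sqrt{\log N}$ as soon as $n\le N^{1-\varepsilon}$.

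For monotone means the usual method is least squares with few steps, as in Schell and Singh (1997) and Hocking, Rigaill, Fearnhead and Bourque (2017). The work closest to ours is that of Gao, Han and Zhang (2020). They showed that the minimax squared error for a monotone vector with $k\ge2$ pieces has order $k\log\log(16N/k)$, and attained it by penalized least squares. That result concerns the mean vector, and does not determine when the number of pieces can be recovered.

In this paper the threshold is found, with its constant, for bounded and for growing numbers of changes, under each of the three assumptions on the variances listed in Section 2. For bounded $Q$, any monotone staircase is as easy to count as a single change is to detect. Our tests are local in the range of the mean function instead of in time. Each asks whether a given value is the only level between two others.

Several ingredients are borrowed. Choosing the simplest fit that passes a family of tests is the principle of Davies and Kovac (2001) and Frick et al. (2014). Bounding the isotonic regression by averages that start at a true change point follows Zhang (2002) and Gao et al. (2020). Geometrically spaced alternatives appear in the lower bounds of Gao et al. and Verzelen et al. Thresholds that are sums of two square roots are familiar in variable selection (Butucea, Ndaoud, Stepanova and Tsybakov (2018)).

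Section 2 formulates the problems, and Sections 3 and 4 treat the three cases. The lower bound is proved in Section 5. Section 6 concerns penalized least squares.

## §2. The Problems Considered

Let
$$X_i=\theta_i+V_i,\qquad i=1,\dots,N, \tag{2.1}$$
where the $V_i$ are independent normal variables with mean zero. There are unknown integers $0=k_0<k_1<\dots<k_q<k_{q+1}=N$ and unknown levels $\mu_1>\dots>\mu_{q+1}$ such that $\theta_i=\mu_j$ for $k_{j-1}<i\le k_j$. All parameters may depend on $N$. Write $n_j=k_j-k_{j-1}$ and $\Delta_j=\mu_j-\mu_{j+1}$. Following Verzelen et al. (2023), the energy of the $j$-th change is
$$\rho_j=\frac{\Delta_j}{\sigma}\Big(\frac1{n_j}+\frac1{n_{j+1}}\Big)^{-1/2}, \tag{2.2}$$
with $\sigma$ as specified below. Let $\mathcal M(Q,\rho,m)$ be the set of parameters for which $q\le Q$, every $\rho_j\ge\rho$, and every $n_j\ge m$. Here $1\le Q<N$, and $q=0$ is allowed.

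**Case A.** $\operatorname{Var}V_i\le\sigma^2$ for all $i$, and $\sigma$ is known.

**Case B.** $\operatorname{Var}V_i=\sigma^2$ for all $i$, $\sigma$ is unknown, and $Q=o(N)$.

**Case C.** $\operatorname{Var}V_i=\lambda_j$ on the $j$-th segment, the $\lambda_j$ are unknown, and $\sigma^2=\max_j\lambda_j$. The bound $m$ is known, and $m/\log N\to\infty$.

Cases B and C correspond to Cases 4 and 5 of Krishnaiah et al. In Cases A and B one may take $m=1$. Put
$$\rho^*=\sqrt{2\log(Q\log N)}+\sqrt{2\log Q}. \tag{2.3}$$
All limits are taken as $N\to\infty$.

## §3. The Case A

Let $Y$ be the Euclidean projection of $X$ on the cone of nonincreasing vectors. The map $X\mapsto Y$ is 1-Lipschitz, and
$$Y_i=\min_{a\le i}\max_{b\ge i}\bar X_{a,b}=\max_{b\ge i}\min_{a\le i}\bar X_{a,b}, \tag{3.1}$$
where $\bar X_{a,b}$ is the average of $X_a,\dots,X_b$ (Robertson, Wright and Dykstra (1988), Chapter 1). For real $c$ and $\infty\ge a\ge c\ge b\ge-\infty$, put
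$$\psi_{a,c,b}(y)=\min\{|y-c|,\ (a-y)_+,\ (y-b)_+\}. \tag{3.2}$$
This function is 1-Lipschitz. We apply it to vectors coordinatewise.

The motivation is as follows. When the variances equal $\sigma^2$, the sum $\sum_i\psi_{a,c,b}(Y_i)^2/(2\sigma^2)$ is minus the log likelihood ratio for the hypothesis that no level other than $c$ lies in $(b,a)$. Under that hypothesis the sum can still be of order $\log N$, because it collects noise from all scales. We therefore use one band of scales at a time.

Fix an integer $R\ge3$ and $\alpha\in(0,1)$. For a nonnegative vector $r$, let $r_{[1]}\ge r_{[2]}\ge\cdots$ be its ordered coordinates, continued by zeros. Define
$$|r|_\nu=\Big(\sum_{\nu\le i<2R^2\nu}r_{[i]}^2\Big)^{1/2},\qquad G(a,c,b)=\max_\nu|\psi_{a,c,b}(Y)|_\nu, \tag{3.3}$$
where $\nu$ runs over the $L=1+\lfloor\log_2N\rfloor$ numbers $1,2,4,\dots$ not exceeding $N$. The function $|r|_\nu$ is homogeneous and nondecreasing in each coordinate. It is 1-Lipschitz, since sorting does not increase Euclidean distances. Put
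$$h=\sqrt{8\{1+\log(8R^2)\}},\qquad C_s=\Big(1+\frac2R\Big)\Big\{h+\sqrt{2\log(sL/\alpha)}\Big\}. \tag{3.4}$$

Let $\mathcal G$ consist of the distinct values of $Y$, together with the points dividing each gap between consecutive values into $R$ equal parts. Let $\hat\sigma\ge0$ be a statistic; in Case A we take $\hat\sigma=\sigma$. Call a list $c_1\ge\dots\ge c_s$ in $\mathcal G$ *admissible* if, with $c_0=\infty$ and $c_{s+1}=-\infty$,
$$G(c_{l-1},c_l,c_{l+1})\le\hat\sigma C_s,\qquad l=1,\dots,s. \tag{3.5}$$
The list of all distinct values of $Y$ is admissible. Take a shortest admissible list, say the lexicographically first, and let $\hat q+1$ be its length. Define
$$v_l=\frac{c_l+c_{l+1}}2,\qquad \hat k_l=\#\{i:Y_i>v_l\},\qquad l=1,\dots,\hat q. \tag{3.6}$$
The $\hat k_l$ are not required to be distinct.

**Theorem 3.1.** *Assume (2.1), with $\theta$ nonincreasing and $\operatorname{Var}V_i\le\sigma^2$. Then*
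$$P(\hat q>q)\le\alpha+P(\hat\sigma<\sigma). \tag{3.7}$$
*Suppose also that $P(\sigma\le\hat\sigma\le\kappa\sigma)\ge1-\alpha_0$, and put*
$$B=\frac R{R-2}\Big\{\kappa C_{q+1}+h+\sqrt{2\log((q+1)/\alpha)}\Big\},\qquad\omega_j=\frac B{\rho_j}.$$
*There is an event $\Omega$ of probability at least $1-2\alpha-\alpha_0$ with the following properties.*

(i) *On $\Omega$, $\ \#\{j:\rho_j>B\}\le\hat q\le q$.*

(ii) *If $\rho_j>B$, then for every integer $d\ge1$,*
$$P\{\Omega,\ \min_l|\hat k_l-k_j|\ge d\}\le2\exp\{-(1-\omega_j)^2d\Delta_j^2/(32\sigma^2)\}.$$

(iii) *If all $\rho_j>B$, then $\hat q=q$ on $\Omega$, and for every $j$ and $d\ge1$,*
$$P\{\Omega,\ |\hat k_j-k_j|\ge d\}\le2\exp\{-(1-\omega_j)^2d\Delta_j^2/(8\sigma^2)\}.$$

Thus in Case A, $\hat q$ is a lower confidence bound for $q$ at every sample size. By (i) and (ii), undetectable changes do not hide the detectable ones.

**Theorem 3.2.** *Take $R=3+\lceil\log\log N\rceil$ and $\alpha=1/R$, and fix $\eta>0$. In Case A, $P(\hat q=q)\to1$ uniformly on $\mathcal M(Q,(1+\eta)\rho^*,m)$. Moreover, uniformly on this set and in $j$,*
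$$\Delta_j^2|\hat k_j-k_j|/\sigma^2=O_P(1),\qquad\max_j\Delta_j^2|\hat k_j-k_j|/\sigma^2=O_P(\log(q+2)). \tag{3.8}$$

The proofs rest on four lemmas and on Gaussian concentration (Boucheron, Lugosi and Massart (2013), Theorem 5.6). The latter gives, for any 1-Lipschitz function $F$ and $x\ge0$,
$$P\{F(X)>EF(X)+\sigma x\}\le e^{-x^2/2}. \tag{3.9}$$

For $0\le k\le N$ and $d\ge1$, define
$$\xi^+_{k,d}=\max_{d\le l\le N-k}\Big(\frac1l\sum_{i=k+1}^{k+l}V_i\Big)_+,\qquad \xi^-_{k,d}=\max_{d\le l\le k}\Big(-\frac1l\sum_{i=k-l+1}^{k}V_i\Big)_+,$$
an empty maximum being zero. Both are nonincreasing in $d$.

**Lemma 3.1.** *Whenever the indices lie between $1$ and $N$,*
$$Y_{k+d}\le\theta_{k+1}+\xi^+_{k,d},\qquad Y_{k+1-d}\ge\theta_k-\xi^-_{k,d}. \tag{3.10}$$
*Also $P(\xi^\pm_{k,d}\ge x)\le\exp\{-dx^2/(2\sigma^2)\}$ for $x>0$, and $E(\xi^\pm_{k,d})^2\le2\sigma^2/d$.*

*Proof.* Take $a=k+1$ in the first expression of (3.1) and $b=k$ in the second. Since $\theta$ is nonincreasing, (3.10) follows.

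The process $\exp\{\sigma^{-2}(x\sum_{i=k+1}^{k+l}V_i-lx^2/2)\}$, $l\ge0$, is a supermartingale starting at 1. If $\xi^+_{k,d}\ge x$, it reaches $\exp\{dx^2/(2\sigma^2)\}$. The maximal inequality gives the tail bound, and integration gives the moment bound. The same argument applies to $\xi^-$.

**Lemma 3.2.** *Put $\mu_0=\infty$ and $\mu_{q+2}=-\infty$. With probability at least $1-\alpha$,*
$$G(\mu_{j-1},\mu_j,\mu_{j+1})\le\sigma\Big\{h+\sqrt{2\log((q+1)L/\alpha)}\Big\},\qquad j=1,\dots,q+1. \tag{3.11}$$

*Proof.* Fix $j$ and $\nu$, and let $r=\psi_{\mu_{j-1},\mu_j,\mu_{j+1}}(Y)$. If $r_i>0$, then $\mu_{p+1}<Y_i<\mu_p$ for $p=j-1$ or $p=j$. By (3.10),
$$r_i\le Y_i-\mu_{p+1}\le\xi^+_{k_p,d}\ \text{ if } i=k_p+d,\qquad r_i\le\mu_p-Y_i\le\xi^-_{k_p,d}\ \text{ if } i=k_p+1-d.$$
Hence the positive coordinates of $r$ are bounded by distinct terms of the four nonincreasing sequences $(\xi^\pm_{k_p,d})_{d\ge1}$, $p=j-1,j$.

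Let $d_0=\lceil\nu/4\rceil$, and delete the first $d_0-1$ terms of each sequence. At most $\nu-1$ terms are deleted. So $|r|_\nu^2$ is at most the sum of the $(2R^2-1)\nu$ largest squares that remain. These can be found among the terms with $d<d_0+(2R^2-1)\nu\le8R^2d_0$. Therefore
$$E|r|_\nu^2\le4\sum_{d=d_0}^{8R^2d_0}\frac{2\sigma^2}d\le\sigma^2h^2.$$
Now $|r|_\nu$ is a 1-Lipschitz function of $X$. Apply (3.9) to each of the $(q+1)L$ pairs $(j,\nu)$. The lemma is proved.

**Lemma 3.3.** *If (3.11) holds and $\hat\sigma\ge\sigma$, then $\hat q\le q$.*

*Proof.* We round each real number $\mu$ to a point $\mu'\in\mathcal G$. If $\mu$ is outside $[Y_N,Y_1]$, move it to the nearer end of this interval. Otherwise move it towards a nearest value of $Y$, upwards in case of a tie, and stop at the first point of $\mathcal G$. Leave $\pm\infty$ unchanged.

This rounding is monotone and never passes over a value of $Y$. If it moves $\mu$ away from $Y_i$, then it moves $\mu$ by at most $1/R$ times the gap containing $\mu$, while $|Y_i-\mu|$ is at least half of that gap. Thus $|Y_i-\mu'|\le(1+2/R)|Y_i-\mu|$ for all $i$, and the same bound holds for the positive and negative parts of $Y_i-\mu'$.

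By (3.2) and (3.3), $G(a',c',b')\le(1+2/R)G(a,c,b)$. So $\mu_1',\dots,\mu_{q+1}'$ is an admissible list.

Next let $I_j$ be the $j$-th segment with $\lfloor n_j/(2R)\rfloor$ indices removed from each end. Then $\#I_j\ge(1-1/R)n_j$. Put
$$W_j=\Big\{\sum_{i\in I_j\cup I_{j+1}}(Y_i-\theta_i)^2\Big\}^{1/2},\qquad j=1,\dots,q.$$

**Lemma 3.4.** *With probability at least $1-\alpha$,*
$$W_j\le\sigma\Big\{h+\sqrt{2\log((q+1)/\alpha)}\Big\},\qquad j=1,\dots,q. \tag{3.12}$$
*Furthermore, for all $a\ge c\ge b$, writing $\psi=\psi_{a,c,b}$,*
$$G(a,c,b)\ge\Big(1-\frac2R\Big)\sigma\rho_j\,\frac{\psi(\mu_j)+\psi(\mu_{j+1})}{\Delta_j}-W_j. \tag{3.13}$$

*Proof.* For $i\in I_j$, (3.10) gives
$$(Y_i-\theta_i)^2\le(\xi^+_{k_{j-1},\,i-k_{j-1}})^2+(\xi^-_{k_j,\,k_j+1-i})^2.$$
Both second indices lie in $(n_j/(2R),n_j]$. Hence $EW_j^2\le8\sigma^2(1+\log2R)\le\sigma^2h^2$, and (3.12) follows from (3.9).

Let $u$ equal $\psi(\theta)$ on $I_j\cup I_{j+1}$ and zero elsewhere. Since $|\cdot|_\nu$ is monotone and 1-Lipschitz, $G(a,c,b)\ge|u|_\nu-W_j$ for every $\nu$ in (3.3). On the two sets, $u$ takes values $x\ge x'$ with multiplicities $n,n'$, where $n,n'$ are $\#I_j,\#I_{j+1}$ in some order.

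Let $\nu$ be the largest power of 2 not exceeding $\max(1,n/R)$. Then $\nu-1\le n/R$ and $2R^2\nu>Rn$. The band in (3.3) therefore contains at least $(1-1/R)n$ copies of $x$ and at least $\min\{n',(R-1)n\}$ copies of $x'$. By the Cauchy–Schwarz inequality,
$$(x+x')^2\le|u|_\nu^2\Big\{\frac{R+1}{(R-1)n}+\frac1{n'}\Big\}\le|u|_\nu^2\,\frac{R(R+1)}{(R-1)^2}\Big(\frac1{n_j}+\frac1{n_{j+1}}\Big).$$
Since $(R-1)^2/\{R(R+1)\}\ge(1-2/R)^2$, this proves (3.13).

*Proof of Theorem 3.1.* Lemmas 3.2 and 3.3 give (3.7). Let $\Omega$ be the event on which (3.11), (3.12) and $\sigma\le\hat\sigma\le\kappa\sigma$ all hold. On $\Omega$ we have $\hat q\le q$, so $C_{\hat q+1}\le C_{q+1}$. Write $\psi_l=\psi_{c_{l-1},c_l,c_{l+1}}$ for the selected list. By (3.5), (3.12) and (3.13),
$$\psi_l(\mu_j)+\psi_l(\mu_{j+1})\le\omega_j\Delta_j\qquad\text{for all } l,j. \tag{3.14}$$

Put $v_0=\infty$ and $v_{\hat q+1}=-\infty$. On the interval $[v_l,v_{l-1}]$ we have $\psi_l(y)=|y-c_l|$. Suppose that $[y',y]$ lies both in this interval and in $[\mu_{j+1},\mu_j]$. Then $\psi_l(y)+\psi_l(y')\ge y-y'$. As $\psi_l$ is 1-Lipschitz,
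$$\psi_l(\mu_j)+\psi_l(\mu_{j+1})\ge2(y-y')-\Delta_j.$$
Comparison with (3.14) yields
$$y-y'\le\tfrac12(1+\omega_j)\Delta_j. \tag{3.15}$$

Assume that $\omega_j<1$. The closed interval of length $(1+\omega_j)\Delta_j/2$ centred in $[\mu_{j+1},\mu_j]$ must contain some $v_l$. Otherwise a slightly longer interval would violate (3.15). Thus
$$\mu_{j+1}+\gamma\Delta_j\le v_l\le\mu_j-\gamma\Delta_j \tag{3.16}$$
for some $l$, with $\gamma=(1-\omega_j)/4$. The open intervals $(\mu_{j+1},\mu_j)$ are disjoint, so (i) follows.

If all $\omega_j<1$, each of these $q$ intervals contains exactly one $v_l$, namely $v_j$. Applying (3.15) to $[\mu_{j+1},v_j]$ and to $[v_j,\mu_j]$ then gives (3.16) with $l=j$ and $\gamma=(1-\omega_j)/2$.

Finally, suppose that (3.16) holds. If $\hat k_l\ge k_j+d$, then $Y_{k_j+d}>v_l$, and (3.10) gives $\xi^+_{k_j,d}\ge\gamma\Delta_j$. If $\hat k_l\le k_j-d$, then $Y_{k_j+1-d}\le v_l$, and $\xi^-_{k_j,d}\ge\gamma\Delta_j$. The tail bound of Lemma 3.1 now gives (ii) and (iii). Theorem 3.1 is proved.

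*Proof of Theorem 3.2.* Here $\kappa=1$ and $\alpha_0=0$. Both $h$ and $\sqrt{\log(1/\alpha)}$ are $O(\sqrt{\log R})$, which is $o(\rho^*)$ because $\rho^*\ge\sqrt{2\log\log N}$. Since $q+1\le2Q$ and $L=O(\log N)$, we have $B\le(1+o(1))\rho^*$. So every $\omega_j\le1/(1+\eta/2)$ for large $N$, and $P(\Omega)\to1$. Part (iii) of Theorem 3.1 and a union bound over $j$ complete the proof.

**Remark.** The vector $Y$ is computed in $O(N)$ operations by pooling adjacent violators. If it has $J$ distinct values, then $\#\mathcal G\le RJ$. For each $s\le J$, (3.5) is a path problem on pairs of grid points, so the remaining work is polynomial in $J$, $R$ and $\log N$.

For $n$ independent, identically distributed normal observations, the expected number of pieces of the isotonic fit is $\sum_{i\le n}1/i$ (Sparre Andersen (1954)). A jump of $Y$ inside a segment is also a jump of that segment's own fit. Hence $EJ\le(q+1)(1+\log N)$ when the variance is constant on segments. The constant $h$ has not been tuned for moderate samples.

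## §4. The Cases B and C

Only $\hat\sigma$ remains to be chosen. Put $n=\lfloor N/2\rfloor$ in Case B, and $n=\lfloor m/4\rfloor$ in Case C. Divide the independent variables $D_i=|X_{2i-1}-X_{2i}|/\sqrt2$ into consecutive groups of $n$, discarding any remainder. Let $D$ be the largest of the group medians, where the median is the $\lceil n/2\rceil$-th smallest member.

Let $F_0$ be the distribution function of $|Z|$, with $Z$ standard normal. For large $N$, define
$$\delta=(n^{-1}\log N)^{1/4},\qquad\hat\sigma=D/F_0^{-1}(1/2-\delta). \tag{4.1}$$

**Theorem 4.1.** *With this $\hat\sigma$, the conclusions of Theorem 3.2 hold in Cases B and C.*

*Proof.* In some group, every $D_i$ is stochastically at least $\sigma|Z|$. In Case B this is the only group. In Case C it is a group lying inside a segment of largest variance, which exists because $n_j\ge4n$. Hoeffding's inequality gives $P(\hat\sigma<\sigma)\le e^{-2n\delta^2}$.

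In every group, all but at most $b$ of the $D_i$ are stochastically at most $\sigma|Z|$. Here $b=Q$ in Case B, and $b=1$ in Case C. Put
$$\kappa=F_0^{-1}(1/2+\delta+b/n)\big/F_0^{-1}(1/2-\delta).$$
The expected number of members of a group that do not exceed $\sigma F_0^{-1}(1/2+\delta+b/n)$ is at least $n/2+n\delta$. A second use of Hoeffding's inequality gives $P(\hat\sigma>\kappa\sigma)\le Ne^{-2n\delta^2}$.

Now $\delta\to0$ and $b/n\to0$, so $\kappa\to1$. Also $n\delta^2/\log N\to\infty$, so we may take $\alpha_0=N^{-2}$ for large $N$. The proof of Theorem 3.2 then applies unchanged. Theorem 4.1 is proved.

**Remark.** In the setting of Krishnaiah et al., the step functions are fixed and sampled at $i/N$, so each $\rho_j$ has order $\sqrt N$. Take $R=3$, $\alpha=N^{-2}$ and, in Case C, $m=\lfloor\sqrt N\rfloor$. Theorem 3.1 and the Borel–Cantelli lemma show that almost surely $\hat q=q$ for large $N$, and that $\hat k_j/N$ has error $O(N^{-1}\log N)$.

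In Case C all jumps are measured against the largest variance. We have not determined the threshold when each jump is measured against its own two variances.

## §5. The Lower Bound

The next theorem assumes a known common variance. It therefore applies to each of the three cases.

**Theorem 5.1.** *Let $\operatorname{Var}V_i=\sigma^2$ be known, and fix $\eta,\varepsilon\in(0,1)$. Assume that $m\le N^{1-\varepsilon}$ and $(Q+1)m\le N$; both hold when $m=1$. Then every sequence of estimates $\tilde q$ satisfies*
$$\limsup_{N\to\infty}\ \inf_{\mathcal M(Q,(1-\eta)\rho^*,m)}P(\tilde q=q)\le\frac12 .$$
*If $Q\to\infty$, the limit is $0$.*

*Proof.* Take $\sigma=1$. Put $K=\lceil Q/2\rceil$ and $n=\lfloor N/K\rfloor\ge2m$. Divide $\{1,\dots,N\}$ into $K$ consecutive cells, each of length at least $n$. Let $A=\lceil(\rho^*)^6\rceil$. Let $\mathcal K$ be the set of numbers $m,mA,mA^2,\dots$ not exceeding $n/2$, and write $S=\#\mathcal K\ge1$. Define
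$$a=\sqrt{2\log K},\qquad t=\sqrt{2\log(KS)},\qquad\rho_0=t+a.$$

We have $S=O(\log N)$. If $Q\le N^{\varepsilon/2}$, then $S\ge c\log N/\log A$ for a constant $c>0$. If $Q>N^{\varepsilon/2}$, then $\log K\sim\log(Q\log N)$. In both cases $\log(KS)\sim\log(Q\log N)$, and so $\rho_0\sim\rho^*$. It thus suffices to work in $\mathcal M(Q,\rho,m)$ with $\rho=(1-\eta')\rho_0$ and $\eta'=\eta/2$.

In a cell of length $n'$, let $u_k$ be the unit vector with sum zero whose only jump is a downward one after position $k$. The jump of $\rho u_k$ has energy $\rho$. For $k<k'$ in $\mathcal K$,
$$0\le\langle u_k,u_{k'}\rangle=\Big\{\frac{k(n'-k')}{k'(n'-k)}\Big\}^{1/2}\le(\rho^*)^{-3}. \tag{5.1}$$

Give the $l$-th cell the baseline $-4\rho l$. Independently in each cell, with probability $1/2$, add $\rho u_k$ with $k$ uniform on $\mathcal K$. Jumps between cells are at least $2\rho$, so their energies are at least $\rho$. This prior is therefore carried by $\mathcal M(Q,\rho,m)$.

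Fix a cell and subtract its baseline. The posterior probability that it contains a jump is $p=\Lambda/(1+\Lambda)$, where
$$\Lambda=\frac1S\sum_{k\in\mathcal K}\exp\{\rho\langle X,u_k\rangle-\rho^2/2\}.$$
If $E_1$ denotes expectation given that the cell contains a jump, then
$$E\,p(1-p)=\tfrac12E_1(1+\Lambda)^{-1}. \tag{5.2}$$

Condition on the mean being $\rho u_k$ and on $\langle V,u_k\rangle=z$, where
$$z\le z_1:=\rho^{-1}\log S-\rho/2-1.$$
The $k$-th term of $\Lambda$ is then at most $e^{-\rho}$. For $k'\ne k$, put $\gamma=\langle u_k,u_{k'}\rangle$. By (5.1), the conditional mean of the $k'$-th term is
$$S^{-1}\exp(\gamma\rho^2+\gamma\rho z-\gamma^2\rho^2/2)\le S^{-1}\exp\{\gamma(\rho^2/2+\log S)\}\le S^{-1}(1+o(1)).$$
So the conditional mean of $\Lambda$ is at most $1+o(1)$. By Jensen's inequality and (5.2), uniformly over the cells,
$$E\,p(1-p)\ge(1/4-o(1))\,\Phi(z_1), \tag{5.3}$$
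where $\Phi$ is the standard normal distribution function. Since $2\log S=\rho_0(t-a)$,
$$z_1\ge-a+\eta'\rho_0/2-1. \tag{5.4}$$

Given the data, $q-(K-1)$ is a sum of independent Bernoulli variables with parameters $p_1,\dots,p_K$. The average success probability of $\tilde q$ is at most the expectation of the largest atom of this sum. By passing to subsequences, we may assume that $K$ is bounded or that $K\to\infty$.

Suppose that $K$ is bounded. Then $z_1\to\infty$ by (5.4), and $p_1\to1/2$ in probability by (5.3). The largest atom is at most $\max(p_1,1-p_1)$, which gives the bound $1/2$.

Suppose that $K\to\infty$. Since $\rho_0\ge2a$, (5.4) gives $z_1\ge-(1-\eta')a-1$. As $K=e^{a^2/2}$, it follows that $K\Phi(z_1)\to\infty$. The sum $U=\sum_lp_l(1-p_l)$ has independent bounded terms and $EU\to\infty$, so $U\to\infty$ in probability. By Fourier inversion, every posterior atom is at most
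$$\frac1{2\pi}\int_{-\pi}^{\pi}\exp\{-U(1-\cos\tau)\}\,d\tau,$$
which tends to zero in probability. Theorem 5.1 is proved.

## §6. The Penalized Least Squares Method

Let $\operatorname{Var}V_i=1$. Denote by $S_k$ the minimum of $\|X-f\|^2$ over nonincreasing vectors $f$ with at most $k$ jumps. Let $\tilde q$ minimize $S_k+\operatorname{pen}(k)$, where $\operatorname{pen}$ is any nonrandom real function, which may depend on $N$ and $Q$. The penalty of order $k\log\log(16N/k)$ used by Gao et al. (2020) is an example.

**Theorem 6.1.** *Assume that $Q=o(N)$ and $\log Q/\log\log N\to\infty$. For every fixed $c<(1+\sqrt2)/2$,*
$$\inf_{\mathcal M(Q,c\rho^*,1)}P(\tilde q=q)\to0 .$$

For $1<c<(1+\sqrt2)/2$, the procedure of Section 3 succeeds on these same classes.

*Proof.* Here $\rho^*\sim2\sqrt{2\log Q}$. Fix a small $\delta>0$ and an integer $w\ge2/\delta$. Put
$$K=\lfloor Q/3\rfloor,\qquad\beta=(2-\delta)\log Q,\qquad g=S_{3K-1}-S_{3K},\qquad b=\operatorname{pen}(3K)-\operatorname{pen}(3K-1).$$
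The choice $\tilde q=3K-1$ requires $g\le b$, and the choice $\tilde q=3K$ requires $g\ge b$. We construct one mean with $3K-1$ jumps for which $P(g>\beta)\to1$, and another with $3K$ jumps for which $P(g\le\beta)\to1$. The estimate fails on the first if $b\le\beta$, and on the second if $b>\beta$.

Both means consist of cells whose baselines decrease by a very large amount $H$. Choose $H=H_N$ so large that the jumps between cells have energy at least $c\rho^*$, and that the following holds with probability at least $1-1/N$. The optimal fits for $S_{3K-1}$ and $S_{3K}$ jump at every cell boundary, and any optimal fits within the separate cells join into a nonincreasing vector. The cells can then be fitted separately.

The first mean has $3K-1$ constant cells of length 2, followed by one constant cell. Then
$$g\ge\max_{i<3K}(V_{2i-1}-V_{2i})_+^2/2,$$
and this exceeds $\beta$ with probability tending to one.

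For the second mean, put $y^2=(1-\delta)\log Q$, $z^2=(2-3\delta)\log Q$ and $\Delta=y+z$, with $y,z>0$. Take $K$ short cells, followed by one constant cell. Relative to its baseline, the mean in a short cell consists of $w$ copies of $\Delta$, two zeros, and $w$ copies of $-\Delta$. Its two jumps have energy $\Delta\sqrt{2w/(w+2)}$. This exceeds $c\rho^*$ for large $N$ if $\delta$ is small enough.

Call a short cell *special* if its data, less the baseline, are within Euclidean distance 1 of
$$x=(\Delta,\dots,\Delta,\ y,\ -y,\ -\Delta,\dots,-\Delta).$$
Call it *noisy* if its errors have sum of squares greater than $\beta$. These events have probabilities $Q^{-1+\delta+o(1)}$ and $Q^{-1+\delta/2+o(1)}$, respectively. So, with probability tending to one, there are at least $Q^{3\delta/4}$ special cells and at most $Q^{2\delta/3}$ noisy ones. The isotonic fit of the last cell has at most $1+\log N=Q^{o(1)}$ pieces on average. We may therefore also assume that it has at most $Q^{2\delta/3}$ jumps.

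Let $s_k$ denote the analogue of $S_k$ within a cell. At the point $x$,
$$s_1\le2z^2,\qquad\min\{2y^2,\ z^2w/(w+1)\}\le s_2\le z^2.$$
For the lower bound, note that a fit with at most three values leaves two adjacent members of $\Delta,y,-y,-\Delta$ with a common nearest value. Hence $s_2$ and $s_1-s_2$ are both at most $(2-2\delta)\log Q$ at $x$. Since $\sqrt{s_k}$ is 1-Lipschitz in the data, every special cell satisfies, for large $N$,
$$s_2\le\beta,\qquad s_1-s_2\le\beta. \tag{6.1}$$

Consider an optimal fit for $S_{3K}$. If it has fewer than $3K$ jumps, then $g=0$. Otherwise it has $2K$ jumps inside cells. The number of jumps can be reduced, at a cost of at most $\beta$, in each of the following situations.

1. A special cell has at least two jumps. Use (6.1).
2. A short cell that is not noisy has at least three jumps. Compare with its true mean.
3. The last cell has more jumps than its isotonic fit. Use that fit.

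If none of these occurred, the number of jumps inside cells would be at most
$$2K-Q^{3\delta/4}+(2w+2)Q^{2\delta/3}<2K,$$
a contradiction. Thus $g\le\beta$. Theorem 6.1 is proved.
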